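\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}

\newcommand{\sN}{\mathcal{N}}
\newcommand{\abs}[1]{\left\vert #1 \right\vert}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Prob}{{\mathbb P}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\eps}{\varepsilon}

\title{On the Russo--Shorten condition for noise-induced synchronization: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This note deals with undirected networks of identical, diffusively coupled nodes driven by one common scalar Brownian motion. For a one-sided Lipschitz drift and a linear noise diffusion satisfying upper and lower bounds, Russo and Shorten proved that the nodes synchronize exponentially fast, almost surely, once the product of the (non-negative) coupling strength and the algebraic connectivity exceeds an explicit threshold. We give a short proof of their theorem which uses no stochastic stability theory. A decaying exponential is added to the rescaled squared error, and a difference of squares shows that a small power of the sum has non-positive drift. The only stochastic tools are It\^o's formula and the fact that the It\^o integral of a bounded process has mean zero. The threshold is unchanged, and the linearity of the diffusion is not needed.
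\end{abstract}

\section{Introduction}

A disturbance shared by all the nodes of a network can make them agree, even when the coupling alone is too weak to do so. Russo and Shorten \cite[Theorem 2]{RS16} quantified this effect for identical nodes coupled diffusively over an undirected graph and driven by a scalar noise. Their condition compares coupling strength and connectivity with three constants: a one-sided Lipschitz constant of the drift, a Lipschitz constant of the diffusion, and a lower bound on the diffusion along the difference of two states.

The interesting cases are beyond the reach of mean-square estimates, since the mean square of the synchronization error may grow while almost every path decays. The usual remedy is to study the logarithm of the error, or a small power of it. Both are singular exactly where the nodes agree, and this singularity calls for a separate argument.

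Here we prove the full theorem with one function that has no singularity. Let $Z$ be the squared error multiplied by a growing exponential, and let $\eps=\exp(-\kappa t)$. Under the hypotheses of the theorem, and for suitable $p\in(0,1)$ and $\kappa\ge0$, the drift of $(Z+\eps)^p$ is at most a positive multiple of
$$
\kappa(Z+\eps)(Z-\eps)-\kappa Z^2=-\kappa\eps^2 .
$$
It follows that $Z$ is almost surely bounded, which is the desired exponential decay.

Section \ref{sec:prel} lists the tools and Section \ref{sec:problem} describes the network. The theorem and its proof are in Section \ref{sec:main}. Section \ref{sec:appl} returns to the decision model of \cite{RS16}.

\subsection*{Related Work}

The proof in \cite{RS16} estimates the drift and the diffusion of the squared error and then invokes a theorem of Mao \cite[Chapter 4, Theorem 3.3]{Mao}. That theorem rests, in turn, on a lemma stating that non-zero solutions never reach zero, on It\^o's formula for the logarithm, on the exponential martingale inequality and on the Borel--Cantelli lemma. Aminzare and Srivastava \cite{AS21}, see also \cite{AS22}, allow nonlinear diffusions and nonlinear, noisy couplings. Theorems 2 and 3 of \cite{AS21}, written for scalar nodes, give the decay of small moments and an almost sure rate, again by quoting general stability theorems. Recently, Koo, Lee and Shim \cite{KLS26} have characterized contraction under common noise, both in $L^p$ with $p\ge1$ and pathwise with no random prefactor. These notions differ from the one studied here, and their analysis also uses a lemma on the non-vanishing of solutions.

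Several ingredients of our proof are known. The estimates in its first step are those of \cite{RS16}, written with the orthogonal projection as in \cite{AS21}; it is the projection that makes linearity unnecessary. Small powers as Lyapunov functions, and the passage from an exponentially weighted supermartingale to pathwise decay, go back to Khasminskii \cite[Chapter 5]{Kha}, who also relies on the inaccessibility of zero. The stopping argument in the last step is the usual proof of Ville's maximal inequality, used in stability theory by Kushner \cite{Kus}. Smoothing a power by adding a constant is a familiar device too, but here it would spoil the sign of the drift. Our contribution is to let the added term decay at the rate which preserves that sign. The lemma on zero, the exponential martingale inequality and the Borel--Cantelli lemma are then all dispensed with, and the smoothing never has to be removed.

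\section{Mathematical Preliminaries}\label{sec:prel}

\subsection{Notation}
We write $\abs{\cdot}$ for the Euclidean norm, $I_n$ for the identity matrix of order $n$, $1_N$ for the vector of $N$ ones, $\otimes$ for the Kronecker product and $t\wedge\tau$ for $\min\{t,\tau\}$. By convention, $\log0=-\infty$.

\subsection{Stochastic differential equations}
Let $b$ be a standard scalar Brownian motion. The proof uses the following two textbook facts, see e.g. \cite[Chapters 3 and 4]{Oks}.
\begin{itemize}
\item It\^o's formula: if $dy=u\,dt+v\,db$ is an It\^o process with values in an open subset of $\R^m$ on which $\phi$ is of class $\mathcal C^2$, then
$$
d\phi(y)=\left[\nabla\phi(y)^Tu+\tfrac12v^T\nabla^2\phi(y)\,v\right]dt+\nabla\phi(y)^Tv\,db .
$$
Time may be one of the components of $y$.
\item If $H$ is bounded and progressively measurable, then $\E\int_0^tH\,db=0$.
\end{itemize}

\subsection{Complex networks}
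Fix an undirected graph with $N\ge2$ nodes, neighbor sets $\sN_i$ and Laplacian $L$, so that $L=L^T$ and $L1_N=0$. Its algebraic connectivity is
$$
\lambda_2=\min\left\{v^TLv:\ \abs{v}=1,\ v^T1_N=0\right\}.
$$
Put $\Lambda=L\otimes I_n$ and $P=(I_N-\frac1N1_N1_N^T)\otimes I_n$. The matrix $P$ is an orthogonal projection, it annihilates every vector of the form $1_N\otimes y$, and it commutes with $\Lambda$. The definition of $\lambda_2$, applied to each of the $n$ coordinates, gives
\begin{equation}\label{eq:gap}
e^T\Lambda e\ge\lambda_2\abs{e}^2\qquad\text{whenever } Pe=e .
\end{equation}

\section{Problem statement}\label{sec:problem}

The states $x_1,\dots,x_N\in\R^n$ of the nodes obey
$$
dx_i=\Big[f(t,x_i)+\sigma\sum_{j\in\sN_i}(x_j-x_i)\Big]dt+g(t,x_i)\,db ,
$$
where $f,g:\R^+\times\R^n\to\R^n$ are continuous and $\sigma\ge0$ is the coupling strength. Stacking the vectors $x_i$, $f(t,x_i)$ and $g(t,x_i)$ into $X$, $F(t,X)$ and $G(t,X)$, we obtain
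\begin{equation}\label{eq:network}
dX=\left[F(t,X)-\sigma\Lambda X\right]dt+G(t,X)\,db .
\end{equation}
By a solution we mean a continuous adapted process which satisfies (\ref{eq:network}) for all $t\ge0$ and starts from a given point of $\R^{Nn}$.

\begin{Definition}[\cite{RS16}]
Write $s=\frac1N\sum_jx_j$ for the average state. \emph{Stochastic synchronization} of (\ref{eq:network}) means that, for every solution and every node $i$,
$$
\limsup_{t\to\infty}\frac1t\log\abs{x_i(t)-s(t)}<0\qquad a.s.
$$
\end{Definition}

\subsection*{A discussion on the model}
In \cite{RS16} the coefficients are also taken to be smooth, locally Lipschitz and of linear growth, which guarantees a unique solution, and $g$ is taken to be linear in $x$. The argument below applies to any solution and uses none of these properties. The sign condition on $\sigma$ is implicit in \cite{RS16}, where it enters through the estimate of the coupling term.

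\section{A sufficient condition for stochastic synchronization}\label{sec:main}

The following is Theorem 2 of \cite{RS16}, with the rate made explicit. The first remark after the proof explains how the constants are normalized.

\begin{Theorem}\label{thm:main}
Let $K_f\in\R$ and $K_G,\bar K_G\ge0$ be such that, for all $X,Y\in\R^{Nn}$ and all $t\ge0$:
\begin{enumerate}
\item $(X-Y)^T\left[F(t,X)-F(t,Y)\right]\le K_f\abs{X-Y}^2$;
\item $\abs{G(t,X)-G(t,Y)}\le K_G\abs{X-Y}$;
\item $\abs{(X-Y)^T\left[G(t,X)-G(t,Y)\right]}^2\ge\bar K_G^2\abs{X-Y}^4$;
\item $\mu:=\sigma\lambda_2-K_f-\frac12\left(K_G^2-2\bar K_G^2\right)>0$.
\end{enumerate}
Then every solution of (\ref{eq:network}) satisfies
$$
\limsup_{t\to\infty}\frac1t\log\abs{x_i(t)-s(t)}\le-\mu\qquad a.s.,\qquad i=1,\dots,N,
$$
and so stochastic synchronization holds.
\end{Theorem}

\begin{proof}
\emph{Step 1: the error.} Let $S=1_N\otimes s$ and $e=X-S=PX$, and put $\tilde F=F(t,X)-F(t,S)$ and $\tilde G=G(t,X)-G(t,S)$. As $P$ annihilates $F(t,S)$ and $G(t,S)$, multiplying (\ref{eq:network}) by $P$ gives $de=(P\tilde F-\sigma\Lambda e)\,dt+P\tilde G\,db$. Since $e^TP=e^T$,
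$$
d\abs{e}^2=\left[2e^T\tilde F-2\sigma e^T\Lambda e+|P\tilde G|^2\right]dt+2e^T\tilde G\,db .
$$
By Hypotheses 1 and 2 and by (\ref{eq:gap}), the drift is at most
\begin{equation}\label{eq:drift}
\left(2K_f-2\sigma\lambda_2+K_G^2\right)\abs{e}^2=2\left(\bar K_G^2-\mu\right)\abs{e}^2 .
\end{equation}

\emph{Step 2: a difference of squares.} Fix $\gamma\in(0,\mu)$, choose $p\in(0,1)$ with $p\bar K_G^2\le\mu-\gamma$, and set
$$
\kappa=2(1-p)\bar K_G^2,\qquad Z=\exp(2\gamma t)\abs{e}^2,\qquad\eps=\exp(-\kappa t),\qquad U=Z+\eps .
$$
Write $dU=\alpha\,dt+\beta\,db$, so that $\beta=2\exp(2\gamma t)\,e^T\tilde G$. We have
$$
\alpha\le\kappa(Z-\eps),\qquad 2\bar K_GZ\le\abs{\beta}\le2K_GZ ,
$$
the first by (\ref{eq:drift}) and $2(\bar K_G^2-\mu+\gamma)\le\kappa$, the second by Hypotheses 3 and 2. Because $U\ge\eps>0$, It\^o's formula applies to $U^p$:
\begin{equation}\label{eq:power}
d(U^p)=pU^{p-2}\left[U\alpha-\tfrac{1-p}{2}\beta^2\right]dt+pU^{p-1}\beta\,db .
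\end{equation}
The drift is non-positive, since
\begin{equation}\label{eq:key}
U\alpha-\tfrac{1-p}{2}\beta^2\le\kappa(Z+\eps)(Z-\eps)-\kappa Z^2=-\kappa\eps^2 .
\end{equation}

\emph{Step 3: stopping.} For $R>U(0)$, let $\tau=\inf\{t\ge0:U(t)\ge R\}$. Up to time $\tau$ the coefficient of $db$ in (\ref{eq:power}) is bounded in absolute value by $2K_GU^p\le2K_GR^p$, so the stopped stochastic integral has mean zero. Hence
\begin{equation}\label{eq:stop}
R^p\,\Prob(\tau\le t)\le\E\left[U(t\wedge\tau)^p\right]\le U(0)^p .
\end{equation}
Letting $t\to\infty$ and then $R\to\infty$ shows that $C:=\sup_{t\ge0}U(t)$ is almost surely finite. Now $\abs{x_i(t)-s(t)}^2\le\abs{e(t)}^2\le C\exp(-2\gamma t)$, so the upper limit in the statement is almost surely at most $-\gamma$. Finally, let $\gamma$ increase to $\mu$ along a sequence.
\end{proof}

\subsection*{Remarks on Theorem \ref{thm:main}}

The first three remarks use two scalar nodes joined by an edge, with $f(t,x)=rx$, $g(t,x)=cx$, $c>0$ and $x_1(0)\ne x_2(0)$. Here $\lambda_2=2$, $K_f=r$, $K_G=\bar K_G=c$ and $\mu=2\sigma-r+c^2/2$. Whatever the sign of $\mu$,
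\begin{equation}\label{eq:example}
x_1(t)-x_2(t)=\left(x_1(0)-x_2(0)\right)\exp\left(-\mu t+c\,b(t)\right).
\end{equation}

\begin{itemize}
\item In \cite{RS16}, Hypothesis 3 is printed with $\bar K_G$ in place of $\bar K_G^2$, and Hypothesis 4 is printed with symbols $K_g$ and $\bar K_g$. The proof there takes $K_g=K_G$ and uses $\bar K_g^2$ as the constant in Hypothesis 3 (see its equation (9)), and the application agrees with this. It is the reading adopted above. The square is necessary. Without it, the example with $\sigma=1$, $r=5$, $c=2$ would admit $\bar K_G=4$ and satisfy Hypothesis 4, although (\ref{eq:example}) then grows like $\exp(t+2b(t))$.

\item Since $b(t)/t\to0$ almost surely, the exponent of (\ref{eq:example}) is exactly $-\mu$. Thus the rate cannot be improved in general, and equality cannot be allowed in Hypothesis 4.

\item Both the power $p<1$ and the decay of $\eps$ have a role. Suppose that $0<\mu<c^2$ in the example. This is so whenever the nodes synchronize with the noise but not without it. Then $\E\abs{e(t)}^2=\abs{e(0)}^2\exp(2(c^2-\mu)t)$ diverges. Moreover, with a constant $\eps>0$ the left-hand side of (\ref{eq:key}) would equal $2(c^2-\mu+\gamma)(Z+\eps)Z-\kappa Z^2$, which is positive for small $Z>0$.

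\item The proof also bounds the transient. Steps 2 and 3 hold verbatim with $\eps=\delta\exp(-\kappa t)$, for any $\delta>0$. If $e(0)\neq0$ and $\rho>1$, take $R=\rho^2\abs{e(0)}^2$ in (\ref{eq:stop}), and let $t\to\infty$ and then $\delta\to0$. For $\gamma$ and $p$ as in Step 2, this yields
\begin{equation}\label{eq:tail}
\Prob\Big(\abs{e(t)}\le\rho\abs{e(0)}\exp(-\gamma t)\ \text{ for all }t\ge0\Big)\ge1-\rho^{-2p}.
\end{equation}
\end{itemize}

\section{An application: collective decisions under common noise}\label{sec:appl}

Russo and Shorten describe a group of agents choosing between two alternatives by the scalar equations
$$
dx_i=\Big[rx_i-x_i^3+\sum_{j\in\sN_i}(x_j-x_i)\Big]dt+\sigma_nx_i\,db ,\qquad r,\sigma_n>0 .
$$
The cubic term does not have linear growth, but Theorem \ref{thm:main} does not ask for it. A unique solution exists by the standard non-explosion criterion \cite[Section 2.3]{Mao}: it suffices that the coefficients be locally Lipschitz and that $X^T(F-\Lambda X)+\frac12\abs{G}^2$ be at most a constant multiple of $1+\abs{X}^2$. Here this expression is at most $(r+\sigma_n^2/2)\abs{X}^2$.

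As $x\mapsto x^3$ is increasing, Hypothesis 1 holds with $K_f=r$. Hypotheses 2 and 3 hold with $K_G=\bar K_G=\sigma_n$. We thus recover the condition of \cite{RS16}, namely $\mu=\lambda_2-r+\sigma_n^2/2>0$. For the chain of five agents considered there, $\lambda_2=(3-\sqrt5)/2$ and $r=5$, and the condition reads $\sigma_n^2>7+\sqrt5$. When $\sigma_n=8$ we may take $\gamma=6$ and $p=1/3$ in (\ref{eq:tail}). For $e(0)\ne0$ and $\rho>1$, the disagreement $\abs{e(t)}$ then never exceeds $\rho\abs{e(0)}\exp(-6t)$, with probability at least $1-\rho^{-2/3}$.

\section{Conclusions}

We have proved the synchronization theorem of Russo and Shorten, with its original threshold, directly from It\^o's formula. The general stability theorem behind the original proof is replaced by inequality (\ref{eq:key}) and a single stopping time. Under the same hypotheses, the computation also gives the rate $\mu$ and the transient bound (\ref{eq:tail}).

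\end{document}
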